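\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{Beyond the sandwiched bound: strong converse for quantum privacy
amplification with arbitrary hash functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

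\begin{document}
\maketitle

\begin{abstract}
If a key is extracted from a finite-dimensional i.i.d.\ source at a rate above the
conditional entropy $H(X|E)$, its trace distance from an ideal key tends to one
exponentially fast. For the best hash function, the exponent is known to lie
between a sandwiched R\'enyi expression and a Petz R\'enyi expression. We prove a
single-letter converse that holds for all hash functions and blocklengths and is
never weaker than the sandwiched bound. For almost every source it is strictly
stronger at all but countably many rates between $H(X|E)$ and $\log|\X|$. It is also
strictly stronger, between $H(X|E)$ and a critical rate, whenever the eavesdropper's
states have linearly independent supports that are not mutually orthogonal. We
express the exact exponent of every source by a regularised formula. For an explicit
family of sources and an interval of rates we show that the new converse is
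attained, at a value strictly between the two known expressions. We also show that
the factor $1/2$ in the bound of Salzmann and Datta is the best universal constant,
and we find the threshold rate of random message lists that the eavesdropper can
decrypt whichever hash function is used.
\end{abstract}

\section{Introduction}

An information-theoretic task has the \emph{strong converse property} if every
attempt to operate beyond its optimal rate fails with an error tending to one. The
convergence is usually exponential in the number of uses of the resource, and its
speed under the best protocol is the \emph{strong converse exponent}. A lower bound
on this exponent has to cover every protocol, including those tailored to the
resource. It can therefore be much harder to prove than a bound for the random
protocols used in coding theorems.

Privacy amplification is such a case. Alice and Bob share a random variable $X$
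correlated with a quantum system $E$ held by Eve. They hash $n$ copies of $X$ to a
key, which should be uniform and independent of Eve's systems. The optimal key rate
is $H(X|E)$ \cite{Renner}. Salzmann and Datta \cite{SD} bounded the strong converse
exponent from below for arbitrary hash functions, in both purified distance and
trace distance. For the purified distance the exponent has since been determined by
Rubboli and Tomamichel \cite{RubT}, after work of Li and Yao on a related criterion
\cite{LY} and of Berta and Yao on classical side information \cite{BY}.

Less is known for the trace distance, which is the standard security criterion. Shen,
Gao and Cheng \cite{SGC} proved a converse for strongly two-universal hashing in
terms of the Petz R\'enyi entropy. Regula and Cheng \cite{RC} and Cheng, Gao, Li and
Qiu \cite{CGLQ} showed that it is exact for two-universal hashing. For arbitrary hash
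functions the bound of \cite{SD} is half as large, and the strongest bound we know of
is that of Regula and Tomamichel \cite[Proposition~26]{RegT}, which has the
sandwiched R\'enyi entropy in place of the Petz entropy. In this paper we prove a
stronger converse for arbitrary hash functions. It yields exact exponents that are
given by neither entropy.

\subsection{The setting and the known bounds}

A \emph{source} is a classical-quantum state
\[
\rho_{XE}=\sum_{x\in\X}\kb{x}\otimes\rho_x,\qquad \sigma:=\rho_E=\sum_x\rho_x ,
\]
with $\X$ finite and $\cH_E$ finite-dimensional. The probability of $x$ is
$\Tr\rho_x$. For $x\in\X^n$ put $\rho_x=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$, and
for $S\subset\X^n$ put $\rho_S=\sum_{x\in S}\rho_x$. A hash function $f:\X^n\to\Z$
produces the state $\rho^f=\sum_z\kb{z}\otimes\rho_{f^{-1}(z)}$. The smallest error
that can be reached is
\[
\Delta_1(\X^n\to\Z):=\min_f\frac12\Big\|\rho^f-\frac{\1_\Z}{|\Z|}\otimes\sigma^{\otimes n}\Big\|_1 .
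\]
A public random seed cannot lower this error, since it only averages over $f$. For
$|\Z_n|=\lfloor2^{nR}\rfloor$ the strong converse exponent is
\begin{equation}\label{eq:sc}
sc_1(R):=\liminf_{n\to\infty}\frac{-\log\big(1-\Delta_1(\X^n\to\Z_n)\big)}{n}.
\end{equation}
Here $\log$ has base $2$, and $\ln$ will denote the natural logarithm.

We abbreviate $H(X|E)$ to $H$, and the Petz and sandwiched conditional entropies of
the source to $H_\alpha$ and $\widetilde H_\alpha$ (see
Section~\ref{sec:entropies}). Let
\[
e(R):=\sup_{0<\alpha<1}(1-\alpha)(R-H_\alpha),\qquad
\widetilde e(R):=\sup_{0<\alpha<1}(1-\alpha)(R-\widetilde H_\alpha).
\]
The result of \cite{SD} is $sc_1(R)\ge e(R)/2$, and the results of
\cite{RegT,RC,CGLQ} give
\begin{equation}\label{eq:known}
\widetilde e(R)\le sc_1(R)\le e(R).
\end{equation}

\section{Main results}

\begin{itemize}
\item \textbf{A stronger converse for arbitrary hash functions:} In \eqref{eq:Hhat}
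we define a single-letter quantity $\widehat H_\alpha$ with
$H_\alpha\le\widehat H_\alpha\le\widetilde H_\alpha$. We prove for every source that
\begin{equation}\label{eq:main}
sc_1(R)\ \ge\ \widehat e(R):=\sup_{0<\alpha<1}(1-\alpha)(R-\widehat H_\alpha)\ \ge\ \widetilde e(R).
\end{equation}
For almost every source the last inequality is strict at all but countably many
$R\in(H,\log|\X|)$. If the supports of the $\rho_x$ are linearly independent and not
mutually orthogonal, it is strict at every rate between $H$ and the critical rate at
which $\widetilde e$ becomes a line of slope one (Theorems~\ref{thm:entropy}
and~\ref{thm:PA}).

\item \textbf{Exact exponents:} For every source the limit in \eqref{eq:sc} exists
and is given by a regularised Petz entropy (Theorem~\ref{thm:PA}). For an explicit
family of pure-state sources and an interval of rates above $H$, we evaluate it in
closed form and find
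\[
\widetilde e(R)<\widehat e(R)=sc_1(R)<e(R).
\]
On the boundary of this family the states become linearly dependent, and there
$\widetilde e(R)=sc_1(R)<e(R)$ (Theorem~\ref{thm:exact}). Hence no converse can beat
$\widetilde e$ for all non-commuting sources. Sources of the same form show that the
constant $1/2$ of \cite{SD} cannot be increased (Proposition~\ref{prop:half}). We do
not obtain a single-letter formula for all sources, and we do not claim that
$sc_1=\widehat e$ in general.

\item \textbf{The threshold of total insecurity:} Suppose that a key of rate $R>H$
encrypts a message chosen uniformly from a random list of rate $r<R$. If $r<R-H$,
Eve recovers the message with probability tending to one, for every hash function.
If $r>R-H$, this fails for suitable hash functions (Proposition~\ref{prop:comm}).
\end{itemize}

\section{Preliminaries}

Unless stated otherwise $\alpha\in(0,1)$, and we always write
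\[
s:=1-\alpha,\qquad \beta:=1/\alpha,\qquad\text{so that}\quad s\beta=\beta-1 .
\]
Negative powers are taken on the support, and $\|\cdot\|_\beta$ is the Schatten norm.
Without loss of generality $\sigma$ is invertible and every $\rho_x$ is non-zero.

\subsection{Conditional R\'enyi entropies}\label{sec:entropies}

The Petz and sandwiched \cite{MDSFT,WWY} conditional entropies are given by
\[
2^{sH_\alpha}=\sum_x\Tr\big(\rho_x^\alpha\sigma^s\big),\qquad
2^{s\widetilde H_\alpha}=\Tr\Omega_\alpha,\qquad
\Omega_\alpha:=\sum_x\big(\sigma^{\frac{\beta-1}2}\rho_x\,\sigma^{\frac{\beta-1}2}\big)^\alpha .
\]
Both are non-increasing in $\alpha$ and tend to $H$ as $\alpha\to1$. Put
$\widetilde H_0:=\lim_{\alpha\to0}\widetilde H_\alpha$. From $\rho_x\le\sigma$ we get
$\widetilde H_0\le\log|\X|$. Equality holds if every $\rho_x$ is invertible, because
then every $\rho_x$ also dominates a positive multiple of $\sigma$. The
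\emph{critical rate} of the sandwiched bound is
\[
R_0:=\sup\{R:\ \widetilde e(R)>R-\widetilde H_0\}\ \ge\ \widetilde H_0 .
\]

For a function $f$ on $\X^n$ we write
\[
Q_\alpha(f):=\sum_z\Tr\Big(\rho_{f^{-1}(z)}^\alpha\,(\sigma^{\otimes n})^s\Big)
=2^{sH_\alpha(f(X^n)|E^n)} .
\]
The \emph{regularised Petz entropy} is
\[
H^\infty_\alpha:=\sup_{n\ge1}\ \max_{f}\ \frac1n\,H_\alpha(f(X^n)|E^n),
\]
where $f$ ranges over all functions on $\X^n$. The choice $f=\mathrm{id}$ shows that
$H^\infty_\alpha\ge H_\alpha$.

\subsection{Matrix inequalities}

We use the following known facts, in which $A,B\ge0$.
\begin{itemize}
\item[(M1)] With $\Tr(A\wedge B):=\frac12(\Tr A+\Tr B-\|A-B\|_1)$, one has
$\Tr(A\wedge B)\le\Tr(A^\alpha B^s)$ \cite{Aud}.
\item[(M2)] The Araki--Lieb--Thirring inequality \cite{Araki} gives
\[
\Tr(A^\alpha B)\le\Tr\big[(B^{\beta/2}AB^{\beta/2})^\alpha\big],\qquad
\|A^{\alpha/2}BA^{\alpha/2}\|_\beta\le\big(\Tr(AB^\beta)\big)^\alpha .
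\]
The second inequality is strict unless $AB=BA$ \cite{Hiai}.
\item[(M3)] Rotfel'd's inequality gives
$\Tr[(A+B)^\alpha]\le\Tr A^\alpha+\Tr B^\alpha$. H\"older's inequality gives
$\Tr A^\alpha\le(\Tr(A\tau^{1-\beta}))^\alpha$ for every invertible state $\tau$, with
equality if $\tau=A^\alpha/\Tr A^\alpha$. See \cite{Bhatia}.
\item[(M4)] If $\Theta$ is unital and completely positive, $A>0$ and $B\ge\Theta(A)$,
then $B^{-s}\le\Theta(A^{-s})$. This follows from Jensen's operator inequality
\cite{Choi}, since $t^{-s}$ is operator decreasing and operator convex.
\item[(M5)] If $\cC$ is the pinching by $v$ orthogonal projections summing to $\1$,
then $A\le v\,\cC(A)$ \cite{Hayashi} and $\|\cC(A)\|_\beta\le\|A\|_\beta$.
\end{itemize}

\subsection{The exponent of random hashing}

The next result is \cite[Theorem~19]{CGLQ} for uniformly random functions; see also
\cite[Eq.~(10)]{RC}.

\begin{lemma}\label{lem:random}
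Let $\frac1k\log|\Z_k|\to R>0$, and let $f_k:\X^k\to\Z_k$ be a uniformly random
function. For every source,
\[
\lim_{k\to\infty}-\frac1k\log\Big(1-\mathbb E\,\frac12\Big\|\rho^{f_k}-\frac{\1_{\Z_k}}{|\Z_k|}\otimes\sigma^{\otimes k}\Big\|_1\Big)=e(R).
\]
\end{lemma}

\subsection{The Gram operator of a source}

Let $\cK=\bigoplus_x\supp\rho_x$ be the external direct sum of the supports, and let
$P_x$ project onto the summand labelled $x$. We write
\[
\cP(A):=\sum_xP_xAP_x,\qquad A^\circ:=A-\cP(A),
\]
and call $A$ \emph{block diagonal} if $A^\circ=0$. For $S\subset\X$ let
$P_S=\sum_{x\in S}P_x$, and let $[A]_S$ be the compression of $A$ to the range of
$P_S$.

Define $\Psi:\cK\to\cH_E$ by $\Psi(\bigoplus_xv_x)=\sum_x\rho_x^{1/2}v_x$. Then
$\Psi P_S\Psi^*=\rho_S$ and $\Psi\Psi^*=\sigma$. The \emph{Gram operator}
\[
G:=\Psi^*\Psi
\]
is a state on $\cK$, and $\Psi^*\sigma^r\Psi=G^{1+r}$ for $r\ge0$. It is invertible
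exactly when the supports of the $\rho_x$ are linearly independent subspaces. It is
block diagonal exactly when they are mutually orthogonal. The Gram operator of $n$
copies is $G^{\otimes n}$.

For any operator $T$ with domain $\cK$, a singular value decomposition of $TP_S$ shows
that
\begin{equation}\label{eq:gram}
\Tr\big((TP_ST^*)^\alpha\,W\big)=\lim_{t\downarrow0}\Tr\Big([T^*WT]_S\,\big([T^*T]_S+t\big)^{-s}\Big).
\end{equation}
For $T=\Psi$ and $W=\sigma^s$ this is a form of the duality of Petz conditional
entropies \cite{TCR}.

\section{The R\'enyi entropy of a hashed source}

By (M1), a converse follows from any upper bound on $Q_\alpha(f)$ that is uniform in
$f$. We obtain one by comparing the source with an auxiliary one, which has Gram
operator $\Gamma$ and in which an operator $W$ takes the place of $\sigma^s$.

Call a pair $(\Gamma,W)$ of positive semi-definite operators on $\cK$
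\emph{admissible} if there is a quantum channel $\Phi$ on $\cK$, with block diagonal
Kraus operators, such that
\begin{equation}\label{eq:adm}
\Phi^*(\Gamma)\le G,\qquad \Phi(G^{1+s})\le\Gamma^{1/2}W\Gamma^{1/2}.
\end{equation}
The pair $(G,G^s)$ is always admissible, with $\Phi=\mathrm{id}$. We define
\begin{equation}\label{eq:Hhat}
\widehat H_\alpha:=\frac1s\log\ \inf_{\Gamma,W,\tau}\ \big\|Y^{\alpha/2}\,W\,Y^{\alpha/2}\big\|_\beta,
\qquad Y:=\Gamma^{1/2}\tau^{1-\beta}\,\Gamma^{1/2}.
\end{equation}
The infimum is over admissible pairs and invertible block diagonal states $\tau$ on
$\cK$. Only one copy of the source is involved, and every feasible point will give a
valid converse.

\begin{theorem}\label{thm:entropy}
For every source and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:chain}
H_\alpha\le H^\infty_\alpha\le\widehat H_\alpha\le\widetilde H_\alpha .
\end{equation}
The last inequality is strict in each of the following cases:
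\begin{itemize}
\item[(a)] $\Omega_\alpha$ does not commute with $\sigma$;
\item[(b)] the supports of the $\rho_x$ are linearly independent and not mutually
orthogonal.
\end{itemize}
In case (b) we have moreover
\begin{equation}\label{eq:gap}
\liminf_{\alpha\to1}\frac{\widetilde H_\alpha-\widehat H_\alpha}{(1-\alpha)^2}
\ \ge\ \frac{J^2}{2\chi\ln2}\ >\ 0,\qquad
J:=\Tr(G^\circ\ln G),\quad \chi:=\Tr(G^\circ G^{-1}G^\circ).
\end{equation}
\end{theorem}

\begin{remark}
Case (b) is typical of key distribution. If Eve purifies a full-rank state
$\rho_{AB}$ and $X$ is the outcome of a projective measurement on $A$, then the
supports are linearly independent. They are mutually orthogonal only if $H=0$. Note
also that $\widetilde H_\alpha-H_\alpha=O((1-\alpha)^2)$, since the two entropies have
the same value and derivative at $\alpha=1$ \cite{LT}. Thus \eqref{eq:gap} says that
$\widehat H_\alpha$ removes a non-vanishing fraction of the gap between them as
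$\alpha\to1$.
\end{remark}

The proof rests on two lemmas. Given $\Gamma\ge0$ and $S\subset\X^n$, write
$\gamma_S:=(\Gamma^{\otimes n})^{1/2}P_S(\Gamma^{\otimes n})^{1/2}$.

\begin{lemma}\label{lem:transfer}
If $(\Gamma,W)$ is admissible, then for all $n$ and all $S\subset\X^n$,
\[
\Tr\big(\rho_S^\alpha\,(\sigma^{\otimes n})^s\big)\le\Tr\big(\gamma_S^\alpha\,W^{\otimes n}\big).
\]
\end{lemma}

\begin{proof}
Inequalities between positive operators are preserved under tensor powers. Hence
$(\Gamma^{\otimes n},W^{\otimes n})$ is admissible for $n$ copies of the source, with
the channel $\Phi^{\otimes n}$, and we may assume $n=1$.

The Kraus operators of $\Phi$ commute with $P_S$. They therefore define a channel
$\Phi_S$ on the range of $P_S$ with $\Phi_S([A]_S)=[\Phi(A)]_S$ and
$\Phi_S^*([A]_S)=[\Phi^*(A)]_S$. Since $\Phi_S^*$ is unital, the first condition in
\eqref{eq:adm} gives $[G]_S+t\ge\Phi_S^*([\Gamma]_S+t)$ for $t>0$. By (M4) and the
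second condition,
\begin{align*}
\Tr\Big([G^{1+s}]_S\big([G]_S+t\big)^{-s}\Big)
&\le\Tr\Big([\Phi(G^{1+s})]_S\big([\Gamma]_S+t\big)^{-s}\Big)\\
&\le\Tr\Big([\Gamma^{1/2}W\Gamma^{1/2}]_S\big([\Gamma]_S+t\big)^{-s}\Big).
\end{align*}
Now let $t\downarrow0$, and apply \eqref{eq:gram} with $T=\Psi$ on the left and
$T=\Gamma^{1/2}$ on the right.
\end{proof}

The proof of the second lemma starts from the argument of
\cite[Proposition~26]{RegT}. We sharpen it by pinching tensor powers, a technique
used for trace inequalities in \cite{SBT}.

\begin{lemma}\label{lem:norm}
Let $\Gamma,W\ge0$, and let $\tau$ and $Y$ be as in \eqref{eq:Hhat}. For all $n$ and
every partition $\{S_z\}_z$ of $\X^n$,
\[
\sum_z\Tr\big(\gamma_{S_z}^\alpha W^{\otimes n}\big)\le\big\|Y^{\alpha/2}WY^{\alpha/2}\big\|_\beta^{\,n}.
\]
\end{lemma}

\begin{proof}
Replacing $\Gamma,W,\tau$ by their tensor powers, we may assume $n=1$. Put
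$A=\sum_z\gamma_{S_z}^\alpha$. For any $V\ge0$, (M2) and (M3) give
\begin{align}
\Tr(AV)&\le\sum_z\Tr\big[(V^{\beta/2}\gamma_{S_z}V^{\beta/2})^\alpha\big]
\le\sum_x\Tr\big[(V^{\beta/2}\gamma_{\{x\}}V^{\beta/2})^\alpha\big]\nonumber\\
&=\Tr\big[\cP(\Gamma^{1/2}V^\beta\Gamma^{1/2})^\alpha\big]
\le\big(\Tr(YV^\beta)\big)^\alpha .\label{eq:step}
\end{align}
The equality holds because $TT^*$ and $T^*T$ have the same non-zero eigenvalues, here
for $T=V^{\beta/2}\Gamma^{1/2}P_x$. The last step uses that $\tau$ is block diagonal.

Apply \eqref{eq:step} to $k$ copies with the product partition, so that $A$ and $Y$
become $A^{\otimes k}$ and $Y^{\otimes k}$. Choose $V=\cC(W^{\otimes k})$, where $\cC$
is the pinching by the $v_k\le(k+1)^{\dim\cK}$ spectral projections of
$Y^{\otimes k}$. As $V$ commutes with $Y^{\otimes k}$, (M5) gives
\begin{align*}
\big(\Tr(AW)\big)^k&\le v_k\Tr(A^{\otimes k}V)\le v_k\big(\Tr(Y^{\otimes k}V^\beta)\big)^\alpha\\
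&=v_k\Big\|\cC\big((Y^{\alpha/2}WY^{\alpha/2})^{\otimes k}\big)\Big\|_\beta
\le v_k\big\|Y^{\alpha/2}WY^{\alpha/2}\big\|_\beta^k .
\end{align*}
Take $k$-th roots and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Lemmas~\ref{lem:transfer} and~\ref{lem:norm}, applied to the sets $f^{-1}(z)$, give
$Q_\alpha(f)\le2^{ns\widehat H_\alpha}$ for every $f$ on $\X^n$. This is the middle
inequality in \eqref{eq:chain}.

For an admissible pair put
\[
K:=\Gamma^{1/2}W^\beta\Gamma^{1/2},\qquad F(\Gamma,W):=\Tr\big[\cP(K)^\alpha\big].
\]
If $\cP(K)$ is invertible, we may choose $\tau=\cP(K)^\alpha/F(\Gamma,W)$. Then
\begin{equation}\label{eq:F}
2^{s\widehat H_\alpha}\le\big\|Y^{\alpha/2}WY^{\alpha/2}\big\|_\beta
\le\big(\Tr(YW^\beta)\big)^\alpha=F(\Gamma,W),
\end{equation}
and by (M2) the second inequality is strict unless $Y$ commutes with $W$.

For the pair $(G,G^s)$ we have $K=G^\beta$. Its diagonal blocks are
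$\rho_x^{1/2}\sigma^{\beta-1}\rho_x^{1/2}$, which are invertible on $\supp\rho_x$.
Hence $F(G,G^s)=\Tr\Omega_\alpha$, and \eqref{eq:chain} is proved.

\medskip\noindent\emph{Case (a).} For the pair $(G,G^s)$, the operator $Y$ in
\eqref{eq:F} is a multiple of $G^{1/2}\Xi G^{1/2}$, where
\[
\Xi:=\cP(G^\beta)^{-s}.
\]
In the polar decomposition $\Psi=UG^{1/2}$, the map $U$ is unitary from $\supp G$
onto $\cH_E$. It carries $G^s$ to $\sigma^s$, and it carries $G^{1/2}\Xi G^{1/2}$ to
\[
\Psi\Xi\Psi^*=\sum_x\rho_x^{1/2}\big(\rho_x^{1/2}\sigma^{\beta-1}\rho_x^{1/2}\big)^{-s}\rho_x^{1/2}
=\sigma^{\frac{1-\beta}2}\,\Omega_\alpha\,\sigma^{\frac{1-\beta}2}.
\]
Here we used $T(T^*T)^{-s}T^*=(TT^*)^\alpha$ with
$T=\sigma^{(\beta-1)/2}\rho_x^{1/2}$. So $Y$ commutes with $G^s$ if and only if
$\Omega_\alpha$ commutes with $\sigma$. This settles case (a).

\medskip\noindent\emph{Case (b).} Now $G>0$ and $G^\circ\ne0$. The channel
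$\Phi_\delta=(1-\delta)\,\mathrm{id}+\delta\cP$ is self-adjoint and has block diagonal
Kraus operators. For small $\delta\ge0$ define the positive definite operators
\[
\Gamma_\delta=G+\frac{\delta}{1-\delta}\,G^\circ,\qquad
L_\delta=G^{1+s}-\delta\,(G^{1+s})^\circ,\qquad
W_\delta=\Gamma_\delta^{-1/2}L_\delta\,\Gamma_\delta^{-1/2}.
\]
Then $\Phi_\delta^*(\Gamma_\delta)=G$ and $\Phi_\delta(G^{1+s})=L_\delta$, so
$(\Gamma_\delta,W_\delta)$ is admissible. Let $K_\delta$ and $F_\delta$ be the
corresponding values of $K$ and $F$. Since $F_0=\Tr\Omega_\alpha$, it suffices by
\eqref{eq:F} to show that the derivative at $\delta=0$,
\[
\dot F=\alpha\Tr(\Xi\dot K),
\]
is negative.

By case (a) we may assume that $G^{1/2}\Xi G^{1/2}$ commutes with $G$. As $G$ is
invertible, $\Xi$ then commutes with $G$. Fix a common eigenbasis $\{\ket i\}$, with
eigenvalues $\xi_i>0$ of $\Xi$ and $g_i>0$ of $G$. Only the diagonal entries of
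$\dot K$ in this basis enter $\dot F$.

At $\delta=0$ the operators $\Gamma_\delta,L_\delta,W_\delta$ are diagonal. At a
diagonal point, the diagonal entries of the derivative of a product or of a power obey
the scalar rules. For powers this is the Daleckii--Krein formula
\cite[Section~V.3]{Bhatia}. Differentiating the scalar function
$(\gamma,l)\mapsto\gamma^{1-\beta}l^\beta$ at $(g_i,g_i^{1+s})$, we therefore find
\begin{equation}\label{eq:der}
\Tr(\Xi\dot K)=-\beta\Tr\big(\Xi\,G^{s(\beta-1)}(G^{1+s})^\circ\big)
-(\beta-1)\Tr\big(\Xi\,G^{s\beta}\,G^\circ\big).
\end{equation}
The matrix $M_{ij}=\sum_x|\bra iP_x\ket j|^2$ is symmetric and doubly stochastic.
Since $\Xi$ commutes with every $P_x$, we have $M_{ij}=0$ unless $\xi_i=\xi_j$. Hence,
for all $r,t>0$,
\[
\Tr\big(\Xi\,G^r(G^t)^\circ\big)=\sum_{i,j}\xi_iM_{ij}\,g_i^r(g_i^t-g_j^t)
=\frac12\sum_{i,j}\xi_iM_{ij}(g_i^r-g_j^r)(g_i^t-g_j^t).
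\]
All terms on the right are non-negative. They all vanish only if every $P_x$ commutes
with $G$, which is excluded. Thus \eqref{eq:der} is negative.

\medskip\noindent\emph{The estimate \eqref{eq:gap}.} We use the same pairs, with no
assumption on $\Xi$. Let $\delta=\kappa s$ for a fixed $\kappa>0$, and let $s\to0$.
Then
\[
L_\delta-\Gamma_\delta=sD+O(s^2),\qquad D:=G\ln G-2\kappa G^\circ ,
\]
and so $W_\delta-\1=O(s)$. Near $t=1$ we have
\[
t^\beta=1+\beta(t-1)+\tfrac12\beta(\beta-1)(t-1)^2+O(s|t-1|^3).
\]
Applying this to $W_\delta$ gives
\[
K_\delta=\beta L_\delta-(\beta-1)\Gamma_\delta+\tfrac12s^3\,DG^{-1}D+O(s^4).
\]
The same expansion holds for $K_0$, with $\kappa=0$. The operators $\cP(L_\delta)$
and $\cP(\Gamma_\delta)$ do not depend on $\delta$, so
\[
\cP(K_\delta)-\cP(K_0)=\tfrac12s^3\,\cP\big(DG^{-1}D-G(\ln G)^2\big)+O(s^4).
\]
The gradient of $A\mapsto\Tr A^\alpha$ at $\cP(K_0)$ is
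$\alpha\cP(K_0)^{-s}=\1+O(s)$. Therefore
\[
F_\delta-F_0=s^3\big(2\kappa^2\chi-2\kappa J\big)+O(s^4).
\]
Here $\chi>0$. Also $J=\Tr[(G-\cP(G))(\ln G-\ln\cP(G))]>0$, because this is a sum of
two relative entropies between distinct states. The choice $\kappa=J/(2\chi)$ gives
$F_\delta-F_0=-s^3J^2/(2\chi)+O(s^4)$. Since $F_0=1+O(s)$, \eqref{eq:gap} follows
from \eqref{eq:F}.
\end{proof}

\section{Strong converse rates for arbitrary hash functions}

\begin{theorem}\label{thm:PA}
Let $\rho_{XE}$ be a source.
\begin{itemize}
\item[(i)] For all $n$, all key alphabets $\Z$ and all $\alpha\in(0,1)$,
\[
1-\Delta_1(\X^n\to\Z)\le2^{-(1-\alpha)(\log|\Z|-n\widehat H_\alpha)} .
\]
\item[(ii)] For every $R>0$ the limit in \eqref{eq:sc} exists, and
\begin{equation}\label{eq:reg}
sc_1(R)=\sup_{0<\alpha<1}(1-\alpha)(R-H^\infty_\alpha)\ \ge\ \widehat e(R)\ \ge\ \widetilde e(R).
\end{equation}
\item[(iii)] If the supports of the $\rho_x$ are linearly independent and not mutually
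orthogonal, then $R_0>H$, and $\widehat e(R)>\widetilde e(R)$ for all $R\in(H,R_0)$.
\item[(iv)] Fix $|\X|\ge2$ and $\dim\cH_E\ge2$. For Lebesgue-almost every source,
$\widehat e(R)>\widetilde e(R)$ for all but countably many $R\in(H,\log|\X|)$.
\end{itemize}
\end{theorem}

\begin{remark}
The bound of \cite{RegT} in \eqref{eq:known} is what one gets from \eqref{eq:F} with
the pair $(G,G^s)$. The equality in \eqref{eq:reg} comes from the random hashing
theorem of \cite{RC,CGLQ} by blocking and a minimax argument. It shows that optimal
hashing can be approached by applying a fixed function to blocks and then hashing at
random. Theorem~\ref{thm:entropy} limits what the first stage can gain, uniformly in
the block size.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:PA}]
For every $f:\X^n\to\Z$, (M1) gives
\begin{equation}\label{eq:chernoff}
1-\frac12\Big\|\rho^f-\frac{\1_\Z}{|\Z|}\otimes\sigma^{\otimes n}\Big\|_1
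\le|\Z|^{-s}Q_\alpha(f)\le|\Z|^{-s}\,2^{nsH^\infty_\alpha}.
\end{equation}
With \eqref{eq:chain}, this proves (i) and the lower bounds on $sc_1(R)$ in (ii).

For the matching upper bound, let $g$ be a function on $\X^m$, and put
$\Lambda_g(\alpha)=\frac1m\log Q_\alpha(g)$. By the spectral theorem $Q_\alpha(g)$ is a
positive combination of exponentials in $\alpha$. So $\Lambda_g$ extends to a
continuous convex function on $[0,1]$. It is at most $\log|\X|$, as each term of
$Q_\alpha(g)$ is at most one. Hence $\Lambda:=\sup_{m,g}\Lambda_g$ is finite and convex
on $[0,1]$, with $\Lambda(1)=0$ and $\Lambda(\alpha)=sH^\infty_\alpha$ on $(0,1)$.

Given $n$ symbols, apply $g$ to $\lfloor n/m\rfloor$ blocks, and hash the outputs to
$\Z_n$ with a uniformly random function. The remaining symbols are discarded. Their
side information is independent of everything else and does not change the error.
Lemma~\ref{lem:random}, applied to the source $(g(X^m),E^m)$, yields
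\begin{equation}\label{eq:ach}
\limsup_{n\to\infty}\frac{-\log(1-\Delta_1(\X^n\to\Z_n))}n
\le\max_{0\le\alpha\le1}\big[(1-\alpha)R-\Lambda_g(\alpha)\big].
\end{equation}
Using different functions on different blocks shows that the family $\{\Lambda_g\}$ is
closed under convex combinations with rational weights. By continuity,
\eqref{eq:ach} holds for every element of its convex hull. The bracket is concave and
continuous in $\alpha$ and affine in $\Lambda_g$. By the minimax theorem \cite{Fan},
the infimum of the right-hand side over the convex hull equals
$\max_{0\le\alpha\le1}[(1-\alpha)R-\Lambda(\alpha)]$. A finite concave function has the
same supremum on $[0,1]$ as on $(0,1)$, so (ii) follows.

Now let $H<R<R_0$. Then $\widetilde e(R)>0$. We also have
$\widetilde e(R)>R-\widetilde H_0$, because $\widetilde e(R)-R$ is non-increasing. The
function $(1-\alpha)(R-\widetilde H_\alpha)$ has the limits $R-\widetilde H_0$ and $0$
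at the ends of $(0,1)$. It therefore attains its supremum at some
$\alpha_R\in(0,1)$, and
\begin{equation}\label{eq:strict}
\widehat e(R)-\widetilde e(R)\ge(1-\alpha_R)\big(\widetilde H_{\alpha_R}-\widehat H_{\alpha_R}\big).
\end{equation}
Under the hypothesis of (iii), Theorem~\ref{thm:entropy}(b) makes the right-hand side
positive. It also gives $R_0\ge\widetilde H_{1/2}>H_{1/2}\ge H$. This proves (iii).

For (iv), let $\mathcal U$ be the set of sources with all $\rho_x$ invertible. It is
convex, open and of full measure, and $R_0\ge\log|\X|$ on it. The commutator
$[\Omega_\alpha,\sigma]$ is real analytic on $\mathcal U\times(0,1)$. We claim that it
does not vanish identically at $\alpha=1/2$.

The operator $\Omega_{1/2}=\sum_x(\sigma^{1/2}\rho_x\sigma^{1/2})^{1/2}$ is continuous
on the closure of $\mathcal U$, so an example in the closure suffices. Take two
non-commuting rank-one operators $\rho_0,\rho_1$ with different traces, and let all
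other $\rho_x$ be zero. The numbers $\ell_x=\Tr(\rho_x\sigma)$ satisfy
$\ell_0-\ell_1=(\Tr\rho_0)^2-(\Tr\rho_1)^2\neq0$, and
\[
[\Omega_{1/2},\sigma]=\big(\ell_0^{-1/2}-\ell_1^{-1/2}\big)\,\sigma^{1/2}[\rho_0,\rho_1]\,\sigma^{1/2}\ne0 .
\]
This proves the claim. By analyticity, $[\Omega_{1/2},\sigma]\neq0$ for almost every
source, and for such a source $[\Omega_\alpha,\sigma]=0$ for at most countably many
$\alpha$. Each $\alpha$ equals $\alpha_R$ for at most one $R$, since stationarity
forces $R=-\frac{d}{d\alpha}\log\Tr\Omega_\alpha$. Now (iv) follows from
\eqref{eq:strict} and Theorem~\ref{thm:entropy}(a).
\end{proof}

\section{Exact strong converse rates for a family of sources}

Fix an integer $q\ge2$ and numbers $0<b<\frac12$, $a=1-b$ and $0<c\le1$. Let
$\ket1,\dots,\ket q$ be orthonormal. Let $\phi_1,\dots,\phi_q$ be unit vectors
orthogonal to all of them, with $\langle\phi_u|\phi_{u'}\rangle=c$ for $u\ne u'$. We
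consider the source in which $x=(u,v)$ is uniform on $\{1,\dots,q\}\times\{0,1\}$ and
Eve holds
\begin{equation}\label{eq:family}
\ket{\psi_{u,v}}=\sqrt a\,\ket u+(-1)^v\sqrt b\,\ket{\phi_u}.
\end{equation}
Then $\sigma=\frac aq\sum_u\kb u+b\,\omega$, where $\omega=\frac1q\sum_u\kb{\phi_u}$.
Put
\[
w_0:=\bra u\sigma^s\ket u=(a/q)^s,\qquad
w_1:=\bra{\phi_u}\sigma^s\ket{\phi_u}=b^s\Tr\omega^{1+s},
\]
and
\[
\varphi(\alpha):=s\log(2q)+\alpha\log\big(a\,w_0^\beta+b\,w_1^\beta\big).
\]
We write $S(\omega)$ for the von Neumann entropy of $\omega$.

\begin{theorem}\label{thm:exact}
Suppose that $\log q-S(\omega)>\log(a/b)$. Then there is $\alpha_1\in(0,1)$ such that
the source \eqref{eq:family} satisfies
\begin{equation}\label{eq:exactH}
H^\infty_\alpha=\widehat H_\alpha=\frac{\varphi(\alpha)}{1-\alpha}\qquad\text{for }\alpha_1\le\alpha<1 .
\end{equation}
Moreover $R_1:=-\varphi'(\alpha_1)>H$, and for $H<R<R_1$,
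\[
sc_1(R)=\widehat e(R)=\max_{\alpha_1\le\alpha\le1}\big[(1-\alpha)R-\varphi(\alpha)\big].
\]
At these rates $\widetilde e(R)<sc_1(R)<e(R)$ if $c<1$, and
$\widetilde e(R)=sc_1(R)<e(R)$ if $c=1$.
\end{theorem}

Note that $S(\omega)<\log q$. For every $q$ and $c$, the hypothesis therefore holds
when $b$ is close enough to $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Jensen's inequality gives $\Tr\omega^{1+s}\ge2^{-sS(\omega)}$, so the hypothesis
implies $w_1>w_0$. Since $w_1/w_0\to1$ as $\alpha\to1$, we can choose $\alpha_1$ such
that
\begin{equation}\label{eq:theta}
b<\theta:=\frac{b\,w_1^\beta}{a\,w_0^\beta+b\,w_1^\beta}\le\frac12
\qquad\text{for }\alpha_1\le\alpha<1 .
\end{equation}

\noindent\emph{Upper bound on $\widehat H_\alpha$.} Let $C_t$ be the $q\times q$ matrix
with diagonal entries $1$ and off-diagonal entries $t$. Let $\Pi_\pm$ project onto
$(1,\pm1)/\sqrt2\in\mathbb C^2$. On $\cK=\mathbb C^q\otimes\mathbb C^2$ we have
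\[
G=\frac1q\big(a\,\1\otimes\Pi_++b\,C_c\otimes\Pi_-\big),\qquad
G^{1+s}=\frac1q\big(aw_0\,\1\otimes\Pi_++bw_1\,C_{c'}\otimes\Pi_-\big)
\]
for some $c'\in[c,1]$. Indeed, $C_c/q$ has the same non-zero spectrum as $\omega$. Its
normalised $(1+s)$-th power has the same two eigenspaces, with at least as much weight
on the constant vector.

Let $\kappa=\sqrt{c/c'}$, and let $\Phi$ have the Kraus operators $\sqrt\kappa\,\1$
and $\sqrt{1-\kappa}\,\kb u\otimes\1$ for $1\le u\le q$. This channel is self-adjoint
and maps $C_t\otimes\Pi_\pm$ to $C_{\kappa t}\otimes\Pi_\pm$. The pair
\[
\Gamma=\frac1q\big(a\,\1\otimes\Pi_++b\,C_{\sqrt{cc'}}\otimes\Pi_-\big),\qquad
W=\1\otimes(w_0\Pi_++w_1\Pi_-)
\]
therefore satisfies \eqref{eq:adm} with equality. All diagonal entries of
$K=\Gamma W^\beta$ equal $(aw_0^\beta+bw_1^\beta)/(2q)$. So \eqref{eq:F} gives
$s\widehat H_\alpha\le\varphi(\alpha)$.

\medskip\noindent\emph{Lower bound on $H^\infty_\alpha$.} We keep $u\in\{1,\dots,q\}^n$
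and hash $v\in\mathbb F_2^n$ linearly. As in the duality between linear hashing and
syndrome decoding \cite{Renes}, the result is governed by a distribution of syndromes.
Let $A\in\mathbb F_2^{k\times n}$ have row space $\mathcal L$, and let
$f(u,v)=(u,v+\mathcal L)$.

For $y\in\mathbb F_2^n$ of Hamming weight $|y|$, put $\mu(y)=a^{n-|y|}b^{|y|}$ and
$w(y)=w_0^{n-|y|}w_1^{|y|}$. Let $\ket{u;y}$ be the product vector whose $i$-th factor
is $\ket{u_i}$ if $y_i=0$ and $\ket{\phi_{u_i}}$ if $y_i=1$. For fixed $u$ these
vectors are orthonormal, and
\[
\bra{u;y}(\sigma^{\otimes n})^s\ket{u;y'}=\delta_{yy'}\,w(y).
\]
The sum $\sum_{t\in\mathcal L}(-1)^{t\cdot(y+y')}$ is $|\mathcal L|$ if $Ay=Ay'$ and
zero otherwise. Hence, for $z=(u,v+\mathcal L)$,
\[
\rho_{f^{-1}(z)}=\frac{|\mathcal L|}{(2q)^n}\sum_{h\in\mathbb F_2^k}\kb{\zeta_h},\qquad
\ket{\zeta_h}=\sum_{y:\,Ay=h}(-1)^{v\cdot y}\sqrt{\mu(y)}\,\ket{u;y}.
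\]
The $\zeta_h$ are orthogonal, with squared norms $\mu_A(h):=\sum_{y:Ay=h}\mu(y)$. There
are $(2q)^n/|\mathcal L|$ values of $z$, and $|\mathcal L|\le2^k$. Therefore
\begin{equation}\label{eq:syn}
Q_\alpha(f)\ge\Big(\frac{(2q)^n}{2^k}\Big)^s\sum_y\mu(y)\,w(y)\,\mu_A(Ay)^{-s}.
\end{equation}

Let $j=\lfloor\theta n\rfloor$, $N=\binom nj$ and $\mu_j=a^{n-j}b^j$. By
\eqref{eq:theta}, $bn\le j\le n/2$ for large $n$. Since $j\le n/2$, at most $(n+1)N$
words have weight at most $j$. Since $j\ge bn$, the $\mathrm{Bin}(n,b)$ probabilities
decrease from $j$ onwards, so the words of larger weight have total $\mu$-mass at most
$nN\mu_j$.

Choose $k$ with $4(n+1)N\le2^k<8(n+1)N$, and let $A$ be uniformly random. Two distinct
words then have the same syndrome with probability $2^{-k}$. Fix $y$ of weight $j$.
With probability at least $3/4$, no other word of weight at most $j$ shares its
syndrome. By Markov's inequality, with probability at least $3/4$ the heavier words
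sharing its syndrome have total mass at most $\mu_j$. Hence there is a matrix $A$ for
which $\mu_A(Ay)\le2\mu_j$ for at least $N/2$ words $y$ of weight $j$. For this matrix,
\eqref{eq:syn} gives
\[
Q_\alpha(f)\ge\frac{(2q)^{ns}}{32(n+1)}
\Big[\binom nj\big(aw_0^\beta\big)^{n-j}\big(bw_1^\beta\big)^j\Big]^\alpha .
\]
The bracket equals $(aw_0^\beta+bw_1^\beta)^n\binom nj\theta^j(1-\theta)^{n-j}$, and the
binomial probability here is $2^{-o(n)}$. Thus $sH^\infty_\alpha\ge\varphi(\alpha)$.
With \eqref{eq:chain}, this proves \eqref{eq:exactH}.

\medskip\noindent\emph{The exponent.} Direct computation gives
\[
2^{sH_\alpha}=(2q)^s(aw_0+bw_1),\qquad
2^{s\widetilde H_\alpha}=(2q)^s\big(aw_0^\beta+b^\beta\Tr\omega^\beta\big)^\alpha .
\]
Let $\alpha\in[\alpha_1,1)$. As $w_0\ne w_1$, strict convexity of $t^\beta$ gives
$H_\alpha<H^\infty_\alpha$. If $c=1$, then $\omega$ is pure and
$H^\infty_\alpha=\widetilde H_\alpha$. If $c<1$, then $G$ is invertible and not
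diagonal, so $H^\infty_\alpha<\widetilde H_\alpha$ by Theorem~\ref{thm:entropy}(b).

The convex function $\Lambda$ from the proof of Theorem~\ref{thm:PA} equals $\varphi$
on $[\alpha_1,1]$. By \eqref{eq:chain} we have $-\varphi'(1)=H$, and convexity gives
$R_1\ge H^\infty_{\alpha_1}>H$. Let $H<R<R_1$. The concave function
$\eta(\alpha)=(1-\alpha)R-\Lambda(\alpha)$ has right derivative $R_1-R>0$ at $\alpha_1$
and left derivative $H-R<0$ at $1$. So its maximum $sc_1(R)$ is attained at some
$\alpha_*\in(\alpha_1,1)$. Evaluating at $\alpha_*$ and using \eqref{eq:reg} gives the
stated formula, the inequality $sc_1(R)<e(R)$, and the equality
$sc_1(R)=\widetilde e(R)$ for $c=1$.

Finally let $c<1$. On $(0,\alpha_1]$ we have
$(1-\alpha)(R-\widetilde H_\alpha)\le\eta(\alpha)\le\eta(\alpha_1)<sc_1(R)$. On the
compact interval $[\alpha_1,1]$, the function $(1-\alpha)(R-\widetilde H_\alpha)$ is
continuous and everywhere smaller than $sc_1(R)$. Hence $\widetilde e(R)<sc_1(R)$.
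\end{proof}

Salzmann and Datta \cite{SD} raised the question of removing the factor $1/2$ from
their bound. The next proposition shows that it cannot be improved at all as a
universal constant. It also shows that $\widehat e$ can be nearly twice as large as
$\widetilde e$.

\begin{proposition}\label{prop:half}
Let $d\ge2$ be an integer, $q=4^d$ and $R=2d$.
\begin{itemize}
\item[(i)] For the source \eqref{eq:family} with $c=1$ and $b=2^{-d}$, we have
$sc_1(R)\le d$ and $e(R)\ge2d-2$.
\item[(ii)] For $q$ equiprobable pure states with pairwise inner products $2^{-d}$, we
have $\widetilde e(R)\le d$ and $sc_1(R)=\widehat e(R)\ge2d-1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here all $\phi_u$ equal one vector $\phi$, and $|\Z_n|=q^n$. For $f(u,v)=u$, both
$\rho^f$ and the ideal state dominate $b^nq^{-n}\1\otimes\kb\phi^{\otimes n}$. Hence
$1-\Delta_1(\X^n\to\Z_n)\ge b^n$, and $sc_1(R)\le d$. As $\alpha\to0$, the quantity
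$2^{sH_\alpha}$ tends to $2(a^2+qb^2)\le4$. Hence $e(R)\ge R-2$.

(ii) Now $G=C_c/q$ with $c=2^{-d}$. As in the previous proof, the pair
$\Gamma=C_{\sqrt{cc'}}/q$, $W=(\Tr G^{1+s})\1$ is admissible. By \eqref{eq:F},
\[
2^{s\widehat H_\alpha}\le q^s\Tr G^{1+s}=2^{sH_\alpha}.
\]
So $\widehat H_\alpha=H^\infty_\alpha$ by \eqref{eq:chain}. Letting $\alpha\to0$ gives
$sc_1(R)=\widehat e(R)\ge-\log\Tr G^2\ge-\log(c^2+1/q)=2d-1$. On the other hand
$2^{s\widetilde H_\alpha}=q^s\|G\|_\beta\ge q^sc$, so $\widetilde e(R)\le d$.
\end{proof}

\section{The threshold for secure communication}

We end with the communication scenario of \cite{SD}. Alice encrypts a message
$m\in\Z_n$ with the key $z=f(x)$ and publishes $\cE_z(m)$. The encryption scheme
$\cE:\Z_n\times\Z_n\to\Z_n$ is bijective in each argument, as the one-time pad is. Eve
then holds $U_m\rho^fU_m^*$, where $U_m\ket z=\ket{\cE_z(m)}$.

Eve also knows a list $m_1,\dots,m_N$ from which Alice picks an entry uniformly. Let
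$p_{\rm guess}$ be her optimal probability of identifying the position of that entry.
The message rates treated in \cite{SD} are limited by the strong converse exponent. By
\eqref{eq:known} this is $O((R-H)^2)$ as $R\downarrow H$, provided the conditional
information variance is non-zero. The actual threshold is $R-H$.

\begin{proposition}\label{prop:comm}
Let $R>H$, $0<r<R$, $|\Z_n|=\lfloor2^{nR}\rfloor$ and $N=\lfloor2^{nr}\rfloor$.
\begin{itemize}
\item[(i)] Let the entries of the list be independent and uniform on $\Z_n$. For every
hash function, every encryption scheme and every $\alpha\in(0,1)$,
\[
\mathbb E\,[1-p_{\rm guess}]\le\big(N\,2^{n\widehat H_\alpha}/|\Z_n|\big)^{1-\alpha}.
\]
If $r<R-H$, this is exponentially small for $\alpha$ close to $1$.
\item[(ii)] If $r>R-H$, there are hash functions for which $p_{\rm guess}\to0$,
uniformly over all lists and encryption schemes.
\end{itemize}
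\end{proposition}

\begin{remark}
The location of the threshold already follows with $\widetilde H_\alpha$ in place of
$\widehat H_\alpha$. Theorem~\ref{thm:entropy} sharpens the bound in (i).
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:comm}]
(i) The list is a random code for the channel $m\mapsto\vartheta_m:=U_m\rho^fU_m^*$.
Since $\cE$ is bijective in $m$, the average output is
$\bar\vartheta=|\Z_n|^{-1}\1\otimes\sigma^{\otimes n}$, which commutes with every
$U_m$. Cheng's random coding bound \cite[Theorem~1 and its proof]{Cheng} states that
the expected error of the pretty good measurement is at most
$\mathbb E_m\Tr(\vartheta_m\wedge(N-1)\bar\vartheta)$. By (M1) this is at most
$(N/|\Z_n|)^sQ_\alpha(f)$. Now apply \eqref{eq:chain}, which also shows that
$\widehat H_\alpha\to H$ as $\alpha\to1$.

(ii) Choose $R'$ with $R-r<R'<H$, and a subset $\Z_n'\subset\Z_n$ of size
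$\lfloor2^{nR'}\rfloor$. By \cite{Renner} there are functions $f:\X^n\to\Z_n'$ for which
$\rho^f$ is within trace distance $o(1)$ of
\[
\frac{\1_{\Z_n'}}{|\Z_n'|}\otimes\sigma^{\otimes n}\le\frac{|\Z_n|}{|\Z_n'|}\,\bar\vartheta .
\]
For every POVM $(T_i)_{i=1}^N$ we therefore have
\[
\frac1N\sum_i\Tr(T_i\vartheta_{m_i})\le o(1)+\frac{|\Z_n|}{N|\Z_n'|},
\]
and the right-hand side tends to zero.
\end{proof}

\end{document}
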